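# Optimal accuracy of output regulation for a reaction-diffusion system with unknown time-varying input delay and unknown frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a non-collocated one-dimensional reaction-diffusion equation can be regulated when its input delay varies in an unknown way in a known interval $[\tau,\tau+h]$. The reaction coefficient $a$ is known and the measurement is noise-free. The reference and the disturbances have unit size and contain any finite number of unknown frequencies from a known band.

Put $N=(\max\{a,0\}+\log^2(1/\epsilon))^{1/2}$. For $\tau=0$, $a$ bounded below and $N$ large, the largest $h$ that permits an asymptotic error $\epsilon$ is of order $N^{-3}$. For fixed $a$, the optimal error is therefore $\exp(-\Theta(h^{-1/3}))$ as $h\to0$. A bounded latency $\tau$ reduces the tolerable $h$ by an exponential factor, whose exponent we find to leading order. These bounds are attained by linear time-invariant error feedback. The converses hold for all causal regulators that keep the control bounded, even those that know the state, the exosystem and the past of the delay. For fixed $a$ and $\tau>0$, we also find the exact coefficient of $h$ in the optimal error as $h\to0$.

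## 1. Introduction

### 1.1. Background

An output regulator must make an output follow a reference despite persistent disturbances, often from a measurement of the tracking error alone. The case of unknown frequencies was treated for a heat equation by Guo and Zhao [2], and for regular linear systems by Paunonen and Afshar [3]. Wang, Han, Liu and Zhao [1] added an input delay. For a reaction-diffusion equation with one unknown frequency, they obtained exponential regulation when the delay is constant and known and certain matrix inequalities are feasible. Their controller uses the exact delay to advance the phase of an estimated sinusoid. They left open the case of several distinct input delays.

Transport and network delays are rarely constant or exactly known. For stabilization, sufficient conditions for tolerating a fluctuating delay are given in [4, 5, 6]. For regulation with known frequencies, Li, Fridman and Weiss [7] recently treated an unknown time-varying *measurement* delay. Such a delay acts on a signal that tends to zero. An *input* delay acts on a signal that must keep oscillating, so its fluctuations inject a persistent error. The question is how small feedback can make that error.

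The classical limits on delay robustness concern stability under linear time-invariant (LTI) control [8, 9]. They need not hold for other controllers, since periodic control can tolerate an arbitrarily large uncertain constant delay [10]. We know of no earlier matching bounds on the regulation error of a parabolic system under an uncertain input delay.

### 1.2. Novelties

We study the plant of [1] with a delay in $[\tau,\tau+h]$, and call $\tau$ the latency and $h$ the jitter. Throughout, $a$, $\tau$, $h$ and a frequency bound are known, and the measurement is noise-free.

1) For large $N$, we determine the jitter compatible with accuracy $\epsilon$, uniformly for $a$ bounded below and $\tau$ bounded above (Theorem 2.1). It is $N^{-3}\exp(-\Phi+o(\Phi)+O(1))$, where $\Phi$ is explicit and vanishes at $\tau=0$. Without latency, demanding accuracy $\epsilon$ thus costs as much, up to a constant factor, as adding $\log^2(1/\epsilon)$ to the reaction coefficient.

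2) The converse covers all causal regulators with bounded control, and delays with any prescribed bound on their rate of variation. The matching regulator is linear, measures only the tracking error, and does not estimate the frequencies. It also handles convex combinations of several distinct unknown delays in $[\tau,\tau+h]$.

3) For a fixed plant and a fixed positive latency, which is the regime of [1], the optimal error is $(J+o(1))h$ with an explicit constant $J$ (Theorem 2.2).

Several ingredients are classical. The estimate of the timing error is that of Kao and Lincoln [11]. Truncating a spectral factor at the delay comes from minimum-variance control [12]. Moving an unavoidable error to attenuated frequencies is noise shaping [13]. The Gevrey inversion of the heat equation comes from [14]. Our converse is in the spirit of mean-square limits for channels with multiplicative noise [15], but here the noise must be produced by an admissible delay that reacts to the regulator.

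### 1.3. Paper outline

Section 2 formulates the problem, constructs the regulator and states the results. Section 3 proves them. Sections 4 and 5 contain examples and conclusions. Three lemmas are proved in the appendices.

## 2. Statement of main results

### 2.1. Problem formulation

Consider
$$
\begin{cases}
w_t=w_{xx}+aw+d_1(x)p(t), & 0<x<1,\\
w_x(0,t)=d_2p(t),\quad w_x(1,t)=v(t)+d_3p(t),\\
v(t)=U(t-D(t)),\quad \dot p=Gp,\\
y_e(t)=w(0,t)-d_4p(t),
\end{cases}\tag{1}
$$
with $w(\cdot,0)\in L^2(0,1)$. The control $U$ is Borel, locally bounded, and zero for $t<0$. The delay $D$ is an unknown Borel function with values in $[\tau,\tau+h]$, where $h>0$.

Fix $a_0\ge0$, $\bar\tau\ge1$ and $\Omega>0$.

**Assumption 2.1.** We have $a\ge-a_0$ and $0\le\tau\le\bar\tau$. The unknown exosystem has any finite dimension, and
$$
(d_1p,d_2p,d_3p,d_4p)=\sum_n(b_{1n},b_{2n},b_{3n},b_{4n})e^{i\omega_nt},\qquad \omega_n\in[-\Omega,\Omega],
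$$
where $\sum_n(\|b_{1n}\|_{L^2}+|b_{2n}|+|b_{3n}|+|b_{4n}|)\le1$.

A *causal regulator* assigns a control to each exosystem, initial state and delay. The only requirement is that, for a given exosystem and initial state, delays that agree on $[0,t]$ give controls that agree on $[0,t]$. This includes every well-posed deterministic feedback, whether or not it is linear or continuous. A regulator is *error-based* if it uses only the past of $y_e$.

A regulator *attains accuracy $\epsilon$* if, for all exosystems, initial states and delays as above, $U$ and $\|w(\cdot,t)\|_{L^2}$ are bounded and
$$\limsup_{t\to\infty}|y_e(t)|\le\epsilon .$$

Constants $C$ depend only on $a_0,\bar\tau,\Omega$, unless another dependence is indicated. A hat denotes the Laplace transform. For $0<\epsilon\le1/8$, put
$$
\alpha=\max\{a,0\},\quad L=\log\frac1\epsilon,\quad N=\sqrt{\alpha+L^2},\quad M=N^3\tau,\quad \omega_0=\min\{\Omega,1/\bar\tau\}.
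$$
Note that $N>2$.

### 2.2. Feedforward input

As in [1], let $\Gamma''=\Gamma G-a\Gamma-d_1$, $\Gamma(0)=d_4$ and $\Gamma'(0)=d_2$. Set
$$q=w-\Gamma p,\qquad u^*=(\Gamma'(1)-d_3)p=\sum_nu_ne^{i\omega_nt}.$$
Then, with $g=v-u^*$,
$$
q_t=q_{xx}+aq,\quad q_x(0,t)=0,\quad q_x(1,t)=g(t),\quad y_e=q(0,\cdot).\tag{2}
$$
The eigenvalues are $\lambda_j=a-\pi^2j^2$, $j\ge0$. Writing $z=\sqrt{s-a}$, we have
$$
\Lambda\hat y_e=\hat g+Q_0,\qquad \Lambda(s)=z\sinh z,\qquad Q_0(s)=\int_0^1\cosh(z(1-x))\,q(x,0)\,dx.\tag{3}
$$
The function $1/\Lambda$ is the transform of the positive kernel
$$
k(t)=e^{at}\Big(1+2\sum_{j\ge1}(-1)^je^{-\pi^2j^2t}\Big)=\frac{2e^{at}}{\sqrt{\pi t}}\sum_{j\ge0}e^{-(2j+1)^2/(4t)} .
$$

The attenuation at frequency $\omega$ is described by the even function $\zeta(\omega)=\operatorname{Re}\sqrt{i\omega-\alpha}$. Its inverse on $[0,\infty)$ is $\varpi(y)=2y\sqrt{y^2+\alpha}$.

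**Lemma 2.1.** *Let $|\operatorname{Re}s|\le3$ and $\omega=\operatorname{Im}s$. Then $|\Lambda(s)|\le C|s-a|^{1/2}e^{\zeta(\omega)}$. If also $|s-\lambda_j|\ge\omega_0$ for all $j$, then $|\Lambda(s)|\ge C^{-1}e^{\zeta(\omega)}$. Moreover, $\sum_n|u_n|\le CN$.*

Below, "Gevrey" means Gevrey of order $3/2$. If $\varphi$ is Gevrey and supported in $[0,t_1]$, the series
$$\Lambda(\partial)\varphi=\sum_{n\ge1}\frac{(\partial-a)^n\varphi}{(2n-1)!}$$
converges with all derivatives. The same holds for $Q_0(\partial)\varphi$, and both functions are supported in $[0,t_1]$. Multiplying (3) by $\hat\varphi$ gives
$$
(\Lambda(\partial)\varphi)*y_e=\varphi*g\quad\text{on }(t_1,\infty).\tag{4}
$$
By causality, this holds for every locally bounded $g$.

### 2.3. The weight and the exponent

For $0\le\ell\le L$, define
$$m_\ell(t)=\frac2\pi\int_0^\infty(\ell-\zeta(\omega))_+\cos\omega t\,d\omega .$$
Since $\varpi$ is increasing and convex, $(\ell-\zeta)_+$ is convex on $[0,\infty)$. Pólya's criterion [16] says that an even continuous function, convex on $[0,\infty)$ and vanishing at infinity, is the Fourier transform of a nonnegative integrable function. Hence $m_\ell\ge0$ and $m_\ell\in L^1(0,\infty)$. Its transform
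$$
\Psi_\ell(s)=\frac2\pi\int_0^\infty\frac{s\,(\ell-\zeta(\omega))_+}{s^2+\omega^2}\,d\omega\tag{5}
$$
has nonnegative real part and extends uniformly continuously to $\operatorname{Re}s\ge0$. Since $\varpi(L)\le2N^2$, we also have
$$
\operatorname{Re}\Psi_\ell(i\omega)=(\ell-\zeta(\omega))_+,\qquad 0\le m_\ell\le N^3,\qquad |m_\ell'|\le2N^5.\tag{6}
$$

For real $s>\alpha$, formula (5) becomes the first expression below. The second accounts for the unstable modes:
$$
\Psi_\ell(s)=\frac2\pi\int_0^\ell\arctan\frac{2y\sqrt{y^2+\alpha}}s\,dy,\qquad
\Psi_{\rm u}(s)=\sum_{\lambda_j>0}\log\frac{s+\lambda_j}{s-\lambda_j}.
$$
Define
$$
\Phi_\ell=\inf_{s>\alpha}\{s\tau+\Psi_\ell(s)+\Psi_{\rm u}(s)\},\qquad \Phi=\Phi_L.\tag{7}
$$
We call a quantity *negligible* if, for every $\delta>0$, it is at most $\delta\Phi+C_\delta$.

**Lemma 2.2.**

*(a) $C^{-1}\min\{N,\sqrt M\}\le\Phi\le M+5$.*

*(b) The quantities $\log(1+M)$, $\sqrt\Phi$ and $\sqrt{N\tau}$ are negligible. So is $\Phi-\Phi_\ell$ for $\ell=(L-4\log N)_+$.*

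*(c) If $\tau>0$, $N\to\infty$ and $N\tau\to0$, then $\Phi\sim4\sqrt{M/(3\pi)}$.*

To a function $m\ge0$ we associate the positive measure
$$W=\delta_0+\eta(t)\,dt,\qquad \eta=\sum_{n\ge1}\frac{m^{*n}}{n!},\qquad \hat W=e^{\hat m},$$
and the increasing functions
$$F_0(t)=W([0,t]),\qquad F_\alpha(t)=\int_{[0,t]}e^{\alpha(t-r)}W(dr).$$

**Lemma 2.3.**

*(a) If $0\le m\le ce^{\alpha t}$, then $\eta\le cF_\alpha$, and $F_\alpha(\tau)\le e^{s\tau}\hat W(s)$ for $s>\alpha$. If also $m\in C^1$ and $|m'|\le c^2e^{\alpha t}$, then $|\eta'|\le2c^2F_\alpha$.*

*(b) Let $M\ge1$, $\ell=(L-4\log N)_+$ and $m=m_\ell+\sum_{\lambda_j>0}2t^{-1}\sinh\lambda_jt$, so that $\hat m=\Psi_\ell+\Psi_{\rm u}$. Then, for $0<\delta<1$,*
$$F_0(\tau)\ge C_\delta^{-1}e^{(1-\delta)\Phi},\qquad 0\le\tau F_0'\le6M^2F_0(\tau)\ \text{ on }(0,\tau].$$

### 2.4. Error-based control design

Choose $\beta\in\{1,3\}$ so that $|\lambda_j+\beta|\ge1$ for all $j$. This is possible because the eigenvalues are at least $\pi^2$ apart. Let
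$$\Pi=\{\operatorname{Re}s\ge-\beta\},\qquad B(s)=\prod_{\lambda_j>-\beta}\frac{s-\lambda_j}{s+\lambda_j+2\beta}.$$
Then $|B|\le1$ on $\Pi$. Let $\mathcal L$ be the algebra of transforms of real functions $f$ with $e^{\beta t}f\in L^1(0,\infty)$.

For $h\le1/10$, we call $S$ an *admissible sensitivity* if, with $T=1-S$:

- $1-S/B\in\mathcal L$;
- the kernel of $T$ vanishes on $[0,\tau)$;
- $\sup_\Pi|sT(s)|\le1/(8h)$.

Take a Gevrey probability density $\rho$ supported in $[0,h]$. Its transform decays like $e^{-c|s|^{2/3}}$, for some $c>0$, in every right half-plane. This dominates the growth of the entire function $\Lambda/B$. Our regulator is
$$
U=k_1*U+k_2*y_e,\qquad \hat k_1=1-\frac SB,\qquad \hat k_2=-e^{s\tau}T\,\hat\rho\,\frac\Lambda B .\tag{8}
$$
Both $\hat k_1$ and $\hat k_2$ belong to $\mathcal L$. Put
$$\Delta=1-T(1-\hat\rho),\qquad Y=\frac{sT\hat\rho}\Delta,\qquad E=\frac S{\Lambda\Delta},$$
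and
$$\|f\|_t^2=\int_0^te^{-2\beta(t-r)}|f(r)|^2dr .$$
We write $Y*f$ and $E*f$ for the outputs of the corresponding filters, and $\|\cdot\|_2$ for the norm of the Hardy space $H^2(\Pi)$, normalized by Plancherel's identity. Then
$$
\|Y*f\|_t\le\sup_\Pi|Y|\,\|f\|_t,\qquad |(E*f)(t)|\le\|E\|_2\|f\|_t.\tag{9}
$$

The design covers the more general input
$$
v(t)=\int U(t-\theta)\,\pi_t(d\theta),\tag{10}
$$
where $\pi_t$ is any measurable family of probability measures on $[\tau,\tau+h]$.

**Proposition 2.1.** *Let $S$ be admissible. Apply (8) and (10) to (2) with $g=v+d$, where $d$ is bounded. The closed loop has a unique solution, and $U$ and $\|q(\cdot,t)\|_{L^2}$ are bounded. The timing error $f=v-U(\cdot-\tau)$ satisfies*
$$
\limsup_{t\to\infty}\|f\|_t\le3h\limsup_{t\to\infty}\|Y*d\|_t,\qquad y_e=E*(d+f)+o(1).\tag{11}
$$

### 2.5. Optimal accuracy

**Theorem 2.1.** *For all $\delta,\mu\in(0,1)$ there are constants $C_*$ and $N_0$, depending only on $\delta,\mu,a_0,\bar\tau,\Omega$, with the following properties. Suppose that Assumption 2.1 holds, $0<\epsilon\le1/8$ and $N\ge N_0$.*

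*(i) If*
$$h\le C_*^{-1}N^{-3}e^{-(1+\delta)\Phi},$$
*then an LTI error-based regulator of the form (8) attains accuracy $\epsilon$. It does so for all inputs of the form (10).*

*(ii) If*
$$h\ge C_*N^{-3}e^{-(1-\delta)\Phi},$$
*then no causal regulator attains accuracy $\epsilon$. This remains true when the delay is $\mu$-Lipschitz, the disturbances vanish, the reference is $\cos\omega_0t$, and $q(\cdot,0)=0$.*

Let $\mathcal E(\tau,h)$ be the infimum of the accuracies attained by causal regulators.

**Corollary 2.1.** *Fix $a$, and let Assumption 2.1 hold. Then $\mathcal E(\tau,h)>0$ for every $h>0$. As $h\to0$:*

*(a) if $\tau=O(h)$, then $\log(1/\mathcal E)\asymp h^{-1/3}$;*

*(b) if $\tau/h\to\infty$ and $\tau\log(\tau/h)\to0$, then*
$$\log\frac1{\mathcal E}\sim\left(\frac{3\pi}{16}\cdot\frac{\log^2(\tau/h)}\tau\right)^{1/3}.$$

For fixed latency we have a finer result. Define
$$J(p)=\frac12\sup_{t\in\mathbb R}\int_0^\tau k(r)\,|\dot u^*(t-r)|\,dr .$$

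**Theorem 2.2.** *Fix $a$, $\tau>0$ and $\delta,\mu\in(0,1)$, and let Assumption 2.1 hold.*

*(i) For all sufficiently small $h$, one error-based regulator keeps the control and the state bounded and gives*
$$\limsup_{t\to\infty}|y_e(t)|\le(J(p)+\delta)h$$
*for every exosystem, initial state and delay.*

*(ii) Fix the exosystem. For all sufficiently small $h$, every causal regulator and initial state admit a $\mu$-Lipschitz delay for which*
$$\limsup_{t\to\infty}|y_e(t)|\ge(J(p)-\delta)h .$$

**Remark 2.1.** The regulator of Theorem 2.2(i) first identifies $u^*$ exactly from noise-free data. That of Theorem 2.1(i) identifies nothing, but it has a large gain at high frequencies. We make no claim about optimality under measurement noise.

## 3. Proof of main results

### 3.1. Proof of Proposition 2.1

Since $S/B\to1$ uniformly as $\operatorname{Re}s\to\infty$, equation (8) gives $U=k_3*y_e$. Here $k_3$ is smooth, flat at zero, and exponentially bounded with each derivative. The error $y_e$ is the sum of $k*g$ and the free response, which is $O(t^{-1/4})$ near zero. The resulting equation for $U$ is a contraction in the norm $\sup_te^{-\gamma t}|U(t)|$ for large $\gamma$. It therefore has a unique solution, which is smooth, flat at zero and exponentially bounded.

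Let $V=U(\cdot-\tau)$ and $X=\hat f+\hat d+Q_0$. By (3) and (8),
$$\Lambda\hat y_e=\hat V+X,\qquad S\hat V=-T\hat\rho\Lambda\hat y_e .$$
Since $S+T\hat\rho=\Delta$,
$$
\hat V=-\frac{T\hat\rho}\Delta X,\qquad \hat y_e=EX.\tag{12}
$$

On $\Pi$ we have $|\hat\rho|\le e^{\beta h}\le1.35$ and $|1-\hat\rho|\le2h|s|$. Thus $|\Delta-1|\le1/4$ and $|Y|\le1/(4h)$. From $|f(t)|\le\int_{t-h}^t|\dot V|$, Young's inequality gives
$$\|f\|_t\le1.35\,h\|\dot V\|_t .$$
Since $YQ_0\in H^2(\Pi)$, equations (9) and (12) give
$$\|\dot V\|_t\le(4h)^{-1}\|f\|_t+\|Y*d\|_t+O(e^{-\beta t}).$$
Hence $\|f\|_t$ is bounded and the first assertion of (11) holds.

For the second assertion, write
$$EQ_0=\frac S{B\Delta}\cdot\frac{BQ_0}\Lambda .$$
The last factor is the transform of the free response filtered by $B$. The zeros of $B$ remove the modes with $\lambda_j>-\beta$. The other modes and the poles of $B$ lie in $\operatorname{Re}s\le-\beta-1$. The filtered response is therefore $O((1+t^{-1/4})e^{-(\beta+1/2)t})$. The function $S/(B\Delta)-1$ is bounded and $O(1/|s|)$ on $\Pi$, so it belongs to $H^2(\Pi)$. By Cauchy–Schwarz, the inverse transform of $EQ_0$ tends to zero.

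Finally, $T\hat\rho/\Delta$ and $T\hat\rho Q_0/\Delta$ decay rapidly on $\Pi$. By (12), $V$ is bounded, and so are $U$ and $g$. The modes with $\lambda_j<-\beta$ are then bounded in $L^2$, and their contribution to $y_e$ is bounded for $t\ge1$. The remaining modes form a finite-dimensional observable system with bounded input and output. They are bounded too. ∎

### 3.2. Proof of Theorem 2.1(i)

**Step 1: the sensitivity.** Let $b=C_1(\Phi+N)$, with $C_1$ chosen below. Let $W$ be associated with
$$m(t)=e^{-\beta t}m_L(t)+be^{-4t}+\sum_{\lambda_j>-\beta}\int_{-\lambda_j-2\beta}^{\lambda_j}e^{yt}dy .$$
Then
$$\frac1{\hat W(s)}=B(s)\exp\Big(-\Psi_L(s+\beta)-\frac b{s+4}\Big),$$
which has modulus at most one on $\Pi$. Define
$$W_\tau(s)=\int_{[0,\tau]}e^{-sr}W(dr),\qquad S=W_\tau/\hat W,\qquad F=F_\alpha(\tau).$$
We have $1-S/B\in\mathcal L$, and $|W_\tau|\le CF$ on $\Pi$. The kernel of $T=(\hat W-W_\tau)/\hat W$ vanishes on $[0,\tau)$.

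For $s>\alpha$ and $s'>0$, monotonicity of $\Psi_L$ and $\Psi_{\rm u}$ gives
$$\log\hat W(s+s')\le\Psi_L(s)+\Psi_{\rm u}(s)+(b+CN)/s' .$$
Here the shift by $2\beta$ costs at most $2\beta/s'$ in each of the at most $CN$ factors of $B$. Lemma 2.3(a) now gives
$$
\log F\le\Phi+2\sqrt{(b+CN)\tau}.\tag{13}
$$
We can therefore fix $C_1$ so large that
$$
F\exp\big(-4b/(16+\Omega^2)\big)\le e^{-N}.\tag{14}
$$
By (13) and Lemma 2.2(b),
$$
(1+M)F\le C_\delta e^{(1+\delta)\Phi}.\tag{15}
$$

**Step 2: admissibility.** Lemma 2.2(a) gives $b\le CN^3$. By (6), Lemma 2.3(a) applies with $c=CN^3$. Integration by parts gives, on $\Pi$,
$$|s(W_\tau-1)|\le C\Big(\eta(0)+\eta(\tau)+\int_0^\tau|\eta'|\Big)\le CN^3(1+M)F .$$

We also have $|s(1-1/\hat W)|\le CN^3$ on $\Pi$. This is immediate for $|s|\le8N^2$. For larger $|s|$, each factor of $B$ differs from one by at most $CN^2/|s|$. By (5), the argument of the exponential has modulus at most $CN^3/|s|$. Now use $|1-\prod z_i|\le\sum|1-z_i|$ for $|z_i|\le1$, and $|1-e^{-z}|\le|z|$ for $\operatorname{Re}z\ge0$.

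Since $T=(1-1/\hat W)-(W_\tau-1)/\hat W$, it follows that
$$\sup_\Pi|sT|\le CN^3(1+M)F .$$
By (15) and the hypothesis on $h$, a large $C_*$ makes $S$ admissible and gives $hFN^3\le1$.

**Step 3: the error.** Apply Proposition 2.1 with $d=-u^*$. By (14), $S$, and hence $Y$, is bounded by $C$ on $i[-\Omega,\Omega]$. The response of $Y$ to $e^{i\omega t}$ is $Y(i\omega)e^{i\omega t}$ plus a term whose transform is
$$\frac{Y(s)-Y(i\omega)}{s-i\omega}\in H^2(\Pi).$$
Thus (11) and Lemma 2.1 give $\limsup\|f\|_t\le ChN$.

On the boundary of $\Pi$, equation (6) and Lemma 2.1 give
$$
\left|\frac{B(s)e^{-\Psi_L(s+\beta)}}{\Lambda(s)}\right|\le Ce^{-\max\{L,\zeta(\omega)\}}.\tag{16}
$$
Moreover,
$$\int_0^\infty e^{-2\max\{L,\zeta\}}d\omega=2\int_L^\infty e^{-2y}\varpi(y)\,dy\le CN^2\epsilon^2 .$$
Hence $\|E\|_2\le CFN\epsilon$.

By the maximum principle, the function in (16) is bounded by $C\epsilon$ throughout $\Pi$. Together with (14), this gives $|E(i\omega)|\le C\epsilon e^{-N}$ for $|\omega|\le\Omega$. The kernel of $E$ is integrable, so (9) and (11) yield
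$$\limsup_{t\to\infty}|y_e|\le CNe^{-N}\epsilon+ChFN^2\epsilon\le C(Ne^{-N}+N^{-1})\epsilon .$$
This is at most $\epsilon$ when $N_0$ is large. ∎

### 3.3. Proof of Theorem 2.1(ii)

Take the data specified in the theorem. Then $Q_0=0$ and $u^*=\operatorname{Re}(\Lambda(i\omega_0)e^{i\omega_0t})$. Suppose that a causal regulator keeps $U$ bounded and gives $\limsup|y_e|\le\epsilon$ for every $\mu$-Lipschitz delay.

We construct a random delay that injects an unpredictable error proportional to the local oscillation of $U$. We then compare two estimates of the same filtered signal.

In Steps 1–4 assume $M\ge1$. Let $W$ and $\ell$ be as in Lemma 2.3(b), and set
$$F=F_0(\tau),\quad K=\lceil200M^2\rceil,\quad H=\tau/K,\quad h'=\min\{h,\mu H\},\quad \nu=\frac{h'}{4H}.$$
Then
$$
0\le HF_0'\le F/32\quad\text{on }(0,\tau].\tag{17}
$$

**Step 1: the delay.** For $n\ge0$ let $I_n=[nH,(n+2)H]$. Let $\bar U_n$ be the mean of $U$ on $I_n$, and put
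$$R_n=\int_{I_n}|U-\bar U_n| .$$
Let $\chi_n$ be the Lipschitz function supported in $I_n$ whose derivative there is $\frac12\operatorname{sgn}(U-\bar U_n)$ minus its mean. Then
$$
|\chi_n'|\le1,\qquad|\chi_n|\le H,\qquad\int_{I_n}(U-\bar U_n)\chi_n'=R_n/2.\tag{18}
$$

For signs $\xi_n\in\{-1,1\}$, let the command issued at time $r$ arrive at time
$$A(r)=r+\tau+\frac{h'}2+\nu\sum_{n\ge0}\xi_n\chi_n(r).$$
At most two summands are nonzero at a point. Thus $A(r)-r\in[\tau,\tau+h']$ and $|A'-1|\le\mu/2$. The delay $D(t)=t-A^{-1}(t)$ is therefore admissible and $\mu$-Lipschitz, and $v(A(r))=U(r)$.

The definition is not circular. If two arrival maps agree up to $r$, causality implies that their controls agree up to $r+\tau$. Since $2H\le\tau$, the summands with index below $n$ already determine $U$ on $I_n$, and hence $\chi_n$.

For each $t$, the values $U(t)$ and $y_e(t)$ depend on finitely many signs. The sets
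$$\{\xi:\ \sup|U|\le i,\ \ |y_e(t)|\le2\epsilon\text{ for all }t\ge i\},\qquad i\in\mathbb N,$$
are therefore closed, and they cover the compact space of sign sequences. By Baire's theorem, one of them contains a cylinder.

Fix the signs $\xi_n$, $n<n_0$, that define this cylinder. Choose the other signs independently and uniformly. Now $U$ and $y_e$ have deterministic bounds, and $|y_e|\le2\epsilon$ after a deterministic time.

**Step 2: a lower estimate.** Put
$$\kappa=1_{[0,\tau]}-1_{(\tau,2\tau]},\qquad Z=W*\kappa*g .$$
Note that $W*\kappa=F_0$ on $[0,\tau]$.

Compare two runs that differ only in $\xi_n=\pm1$, where $n\ge n_0$. Their controls agree up to $nH+\tau$, and so do the functions $\chi_i$ whose windows end by that time. Hence $A^\pm=A^0\pm\nu\chi_n$ up to $nH+\tau-2H$, for a common function $A^0$ with $|(A^0)'|\le2$.

Let
$$
nH+2\tau-3H\le t\le nH+2\tau-2H.\tag{19}
$$
Only commands issued by time $nH+\tau-2H$ have arrived by time $t$. For $r\in I_n$ we have $t-A^\pm(r)\in[\tau-6H,\tau]$. A change of variables gives
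$$Z^+(t)-Z^-(t)=\int_{I_n}(U-\bar U_n)\big[F_0(t-A^+)(A^+)'-F_0(t-A^-)(A^-)'\big]dr .$$
We may subtract $\bar U_n$ because $A^+$ and $A^-$ agree at the ends of $I_n$. The bracket equals
$$\big[F_0(t-A^+)-F_0(t-A^-)\big](A^0)'+\nu\chi_n'\big[F_0(t-A^+)+F_0(t-A^-)\big].$$
By (17), it differs from $2\nu F\chi_n'$ by at most $(4+12)\nu F/32=\nu F/2$. Thus (18) gives $Z^+(t)-Z^-(t)\ge\nu FR_n/2$. Consequently, on the interval (19),
$$\mathbb E\,Z(t)^2\ge(\nu F/4)^2\,\mathbb E R_n^2 .$$

For $\gamma>0$, define
$$[f]^2=2\gamma\,\mathbb E\int_0^\infty e^{-2\gamma t}f(t)^2dt,\qquad \mathcal R^2=2\gamma H\sum_{n\ge n_0}e^{-2\gamma nH}\,\mathbb ER_n^2<\infty .$$
We take $\gamma$ sufficiently small with everything else fixed, and $o(1)$ refers to $\gamma\to0$. Summing over the intervals (19) gives
$$
[Z]\ge\nu F\mathcal R/5.\tag{20}
$$

**Step 3: the oscillation controls the input.** Since $\int\kappa=0$, for any constant $c$,
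$$(\kappa*v)(t)=\int\kappa(t-A(r))\,(U(r)-c)\,A'(r)\,dr .$$
For large $t$, the range of integration is covered by at most $2K+3$ consecutive windows of index at least $n_0$. Adjacent windows overlap in an interval of length $H$, so
$$H|\bar U_n-\bar U_{n+1}|\le R_n+R_{n+1}.$$
Taking $c$ to be the first of these means gives $|(\kappa*v)(t)|\le CK\sum R_n$, with the sum over these windows. Each window is used during a time of at most $CKH$. By Cauchy–Schwarz,
$$
[\kappa*v]\le CK^2\mathcal R+o(1).\tag{21}
$$

Next, the control must oscillate in order to track the reference. Set $\Theta=|\hat\kappa(i\omega_0)\Lambda(i\omega_0)|$. Since $\hat\kappa=(1-e^{-s\tau})^2/s$ and $\omega_0\tau\le1$, Lemma 2.1 gives $\Theta\ge\tau^2/C$.

Both $g$ and $y_e$ are bounded, so $\hat g=\Lambda\hat y_e$ throughout $\operatorname{Re}s>0$. At $s_0=2\gamma+i\omega_0$,
$$2\gamma\hat u^*(s_0)\to\Lambda(i\omega_0)/2,\qquad2\gamma|\hat y_e(s_0)|\le2\epsilon+o(1)\le\tfrac14+o(1),$$
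uniformly in the signs. Since $\hat v=\hat u^*+\Lambda\hat y_e$, Cauchy–Schwarz gives
$$[\kappa*v]\ge2\gamma\,\mathbb E|\hat\kappa(s_0)\hat v(s_0)|\ge\Theta/4-o(1).$$
Also $[\kappa*u^*]\le\Theta$ for small $\gamma$. Together with (21), these estimates give
$$
\tau^2\le CK^2\mathcal R,\qquad[\kappa*g]\le CK^2\mathcal R.\tag{22}
$$
In particular, $\mathcal R>0$.

**Step 4: an upper estimate.** The zeros of $\hat g=\Lambda\hat y_e$ cancel the poles of $\hat W$. Thus $\hat Z=\hat W\hat\kappa\hat g$ belongs to $H^2(\operatorname{Re}s>\gamma)$, and Plancherel's identity applies on $\operatorname{Re}s=\gamma$. By (6) and uniform continuity, for small $\gamma$,
$$|\hat W(\gamma+i\omega)|\le2e^{(\ell-\zeta(\omega))_+}.$$

Where $\zeta\ge\ell$, this gives $|\hat Z|\le2|\hat\kappa\hat g|$. Where $\zeta<\ell$, we have $e^\ell=N^{-4}/\epsilon$ and $|\omega|\le2N^2$. There, Lemma 2.1 and $|\hat\kappa|\le2\tau$ give
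$$|\hat Z|\le C\tau N^{-3}\epsilon^{-1}|\hat y_e| .$$
Since $[y_e]\le3\epsilon$ and $N^{-3}\le\tau$, equation (22) implies
$$[Z]\le2[\kappa*g]+C\tau^2\le CK^2\mathcal R .$$
Comparison with (20) gives $\nu F\le CK^2$. By Lemmas 2.2(b) and 2.3(b), for every $\delta\in(0,1)$,
$$
\min\{h/H,\mu\}\le C_\delta e^{-(1-\delta)\Phi}.\tag{23}
$$

**Step 5: conclusion.** By Lemma 2.2(a), we can choose $M_1\ge1$ and $N_0\ge M_1^{1/3}$ such that the right side of (23), with $\delta=1/2$, is less than $\mu$ whenever $M\ge M_1$ and $N\ge N_0$. In that case $h<\mu H<\tau$. Since $H\le N^{-3}$, inequality (23) then gives
$$h\le C_\delta N^{-3}e^{-(1-\delta)\Phi}.$$

If $M<M_1$, put $\tau_1=M_1N^{-3}\in(\tau,\bar\tau]$. If we had $h\ge2\tau_1$, the regulator would work for delays in $[\tau_1,2\tau_1]$. This contradicts the previous paragraph, where the jitter was shown to be smaller than the latency. Hence $h<2M_1N^{-3}$. Since $\Phi\le M_1+5$ in this case, the required bound follows after enlarging $C_*$. ∎

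### 3.4. Proof of Corollary 2.1

For fixed $a$ we have $N\sim L$ as $\epsilon\to0$. Given $h>0$, Theorem 2.1(ii) applies for large $L$, so $\mathcal E>0$.

For (a), take $L=ch^{-1/3}$. Since $0\le\Phi\le M+5$, part (i) of the theorem applies for small fixed $c$, and part (ii) for large fixed $c$.

For (b), put $x=\log(\tau/h)$ and $L=c\,(3\pi x^2/(16\tau))^{1/3}$. Then $N\to\infty$, $N\tau\to0$ and $M\sim3\pi c^3x^2/16$. By Lemma 2.2(c), $\Phi\sim c^{3/2}x$. On the other hand,
$$\log\frac1{N^3h}=x-\log M\sim x .$$
For sufficiently small $\delta$, part (i) applies when $c<1$, and part (ii) applies when $c>1$. ∎

### 3.5. Proof of Theorem 2.2

In this proof, implied constants are independent of $h$.

**Part (i).** Let $\chi$ be a Gevrey cutoff with values in $[0,1]$, equal to one up to $\tau$ and zero after $\tau+\delta'$. On $(0,\infty)$, the kernel $k$ is analytic, and its eigenfunction expansion shows that $\Lambda(\partial)k=0$. Hence $\Lambda(\partial)[(1-\chi)k]$ is smooth and supported in $[\tau,\tau+\delta']$. Let $T$ be its transform. Then $sT$ is bounded on $\Pi$, and
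$$S=1-T=\Lambda\,\widehat{\chi k}.$$
The function $S$ is the transform of a compactly supported measure and vanishes at each $\lambda_j$. Division by $s-\lambda_j$ therefore preserves compact support, so $1-S/B\in\mathcal L$. Thus $S$ is admissible for small $h$, and
$$\sup_\Pi|Y|=O(1),\qquad\|E-\widehat{\chi k}\|_2=O(h).$$

Set $U=0$ on $[0,1]$. By (4), the measured error determines $\rho*u^*$ on $(h,1)$. A finite exponential sum is determined by its values on an interval, and $\hat\rho$ has no zero on $i[-\Omega,\Omega]$ for small $h$. So $u^*$ is known at time one.

From then on, use the sum of $u^*(t+\tau+h/2)$ and the feedback (8), started at time one. The feedback part sees the bounded disturbance $d$ that, for large $t$, satisfies
$$d(t)=u^*(t+\tau+h/2-D(t))-u^*(t),\qquad|d(t)|\le\tfrac h2|\dot u^*(t)|+O(h^2).$$
Proposition 2.1 gives boundedness and $\limsup\|f\|_t=O(h^2)$. Hence
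$$\limsup_{t\to\infty}|y_e|\le\frac h2\sup_t\int_0^{\tau+\delta'}k(r)|\dot u^*(t-r)|\,dr+O(h^2),$$
uniformly over the exosystems in Assumption 2.1. Choose first $\delta'$ and then $h$ small.

**Part (ii).** We may assume $J=J(p)>\delta$. Since $\dot u^*$ is almost periodic, there are a Gevrey function $\chi$ with compact support in $(0,\tau)$ and $|\chi|\le1$, and times $t_n\to\infty$ more than $\tau$ apart, such that
$$
\int_0^\tau k(y)\chi(y)\dot u^*(t_n-y)\,dy>2J-\delta.\tag{24}
$$
Put $\tau_h=\tau+h/2$. For $\xi_n\in\{-1,0,1\}$, use the arrival map
$$A(r)=r+\tau_h+\frac h2\sum_n\xi_n\chi(t_n-\tau_h-r).$$
For small $h$ it defines an admissible $\mu$-Lipschitz delay.

Suppose that $\limsup|y_e|<(J-\delta)h$ for all these delays. The Baire argument of Section 3.3 gives a cylinder on which $|y_e|\le(J-\delta)h$ after a common time. Take $n$ large, and compare three runs in this cylinder that differ only in $\xi_n=+1,0,-1$.

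Their controls agree up to $t_n-\tau_h$, and later commands arrive after $t_n$. A change of variables gives
$$y_e^+(t_n)-y_e^-(t_n)=-h\int_0^\tau v^0(t_n-y)\,\psi_h'(y)\,dy,$$
where
$$\psi_h(y)=\frac1h\int_{y-h\chi(y)/2}^{y+h\chi(y)/2}k(r)\,dr .$$
Since $k$ is analytic near the support of $\chi$, the functions $\psi_h$ satisfy Gevrey bounds uniformly in small $h$. They converge uniformly to $k\chi$.

By (4), $(\psi_h'*g^0)(t_n)=O(h)$. We may therefore replace $v^0$ by $u^*$ in the formula for $y_e^+(t_n)-y_e^-(t_n)$, at a cost of $O(h^2)$. Integration by parts and (24) yield
$$2(J-\delta)h\ge|y_e^+(t_n)-y_e^-(t_n)|\ge(2J-\delta-o(1))h .$$
The term $o(1)$ does not depend on the regulator or the initial state. For small $h$ this is a contradiction. ∎

## 4. Examples

The following three regimes illustrate the results for a fixed plant. They follow from the theorems and involve no simulation.

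| Delay interval | Limit | Optimal error |
|---|---|---|
| $[0,h]$ | $h\to0$ | $\exp(-\Theta(h^{-1/3}))$ |
| $[\tau,\tau+\tau^2]$ | $\tau\to0$ | $\exp\big(-(1+o(1))(3\pi/16)^{1/3}\tau^{-1/3}\log^{2/3}(1/\tau)\big)$ |
| $[\tau,\tau+h]$, with $\tau>0$ and the exosystem fixed | $h\to0$ | $(J(p)+o(1))h$ |

For the reference $\cos\omega t$ with $\omega>0$ and no disturbances,
$$J=\frac{\omega|\Lambda(i\omega)|}2\max_\vartheta\int_0^\tau k(r)|\cos(\omega r+\vartheta)|\,dr .$$
As $\tau\to0$, this is asymptotic to $4\pi^{-1/2}\omega|\Lambda(i\omega)|\,\tau^{3/2}e^{-1/(4\tau)}$. The first-order error is thus the part of the timing error that diffuses to the sensor before a correction can reach the actuator.

## 5. Conclusion

An unknown time-varying input delay rules out exact regulation of the reaction-diffusion system (1). With a known plant, a known frequency band and noise-free measurements, we have determined the best remaining accuracy for small jitter. Its logarithm is known up to a constant factor when $\tau=O(h)$, and to leading order in the regime of Corollary 2.1(b). For fixed positive latency, the error itself is known to first order. At these levels of precision, knowing the frequencies or the state gives no advantage over measuring the tracking error.

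We have not determined the constant in the law $\exp(-\Theta(h^{-1/3}))$, or whether nonlinear regulators improve that constant. The joint effect of jitter and measurement noise also remains open.

## Appendix A. Proof of Lemma 2.1

The function $\operatorname{Re}\sqrt u=((|u|+\operatorname{Re}u)/2)^{1/2}$ is Hölder continuous with exponent $1/2$ and constant one. Hence $|\operatorname{Re}z-\zeta(\omega)|\le\sqrt{3+a_0}$, which gives the upper bound.

For the lower bound, let $\varrho=|z-i\pi j|$ be the distance from $z$ to $i\pi\mathbb Z$. The identity
$$|\sinh z|^2=\sinh^2(\operatorname{Re}z)+\sin^2(\operatorname{Im}z)$$
gives $|\sinh z|\ge C^{-1}e^{\operatorname{Re}z}\min\{1,\varrho\}$. Since $\varrho\le|z|$,
$$\omega_0\le|z^2+\pi^2j^2|\le3\varrho|z|,\qquad\omega_0\le|z|^2 .$$
Thus $|z|\min\{1,\varrho\}\ge1/C$, as required.

Finally, with $z=\sqrt{i\omega_n-a}$, the regulator equations give
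$$u_n=b_{4n}z\sinh z+b_{2n}\cosh z-b_{3n}-\int_0^1\cosh(z(1-x))b_{1n}(x)\,dx .$$
Here $\operatorname{Re}z\le C$ and $|z|\le CN$. ∎

## Appendix B. Proof of Lemma 2.2

Write $\Psi=\Psi_L+\Psi_{\rm u}$. This function decreases on $(\alpha,\infty)$.

(a) If $L^2\ge\alpha$, then $\Psi_L(s)\ge(L/\pi)\arctan(L^2/(2s))$. If $\alpha>L^2$, then
$$\Psi_{\rm u}(s)\ge\frac2s\sum_{\lambda_j>0}\lambda_j\ge\frac{\alpha^{3/2}}{Cs}.$$
In both cases $\Psi(s)\ge C^{-1}\min\{N,N^3/s\}$, which proves the lower bound.

There are at most $N$ positive eigenvalues, each at most $N^2$. At $s=N^3\ge2\alpha$ we therefore have $\Psi_L\le1$ and $\Psi_{\rm u}\le4$. This proves the upper bound.

(b) By (a) and $M\le\bar\tau N^3$, we have $M\le C(1+\Phi)^3$. This handles $\log(1+M)$, and the claim for $\sqrt\Phi$ is immediate. Next,
$$\Psi_L(s)-\Psi_\ell(s)\le\min\{4\log N,\ 6N^2(\log N)/s\}.$$
Evaluating the expression in (7) at $s+s'$ and minimizing over $s$ and $s'$ gives
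$$\Phi-\Phi_\ell\le\min\big\{4\log N,\ 5\sqrt{M(\log N)/N}\big\}.$$
Also $\sqrt{N\tau}\le\min\{\sqrt{\bar\tau N},\sqrt M/N\}$. Both right sides are bounded for bounded $N$. Both are $o(1)\min\{N,\sqrt M\}$ as $N\to\infty$, uniformly in $M$. Now apply (a).

(c) Put $c_0=4N^3/(3\pi)$. We have
$$\frac2\pi\int_0^L\varpi(y)\,dy=\frac4{3\pi}(N^3-\alpha^{3/2}),\qquad2\sum_{\lambda_j>0}\lambda_j=\frac4{3\pi}\alpha^{3/2}+O(\alpha).$$
Therefore $\Psi(s)\sim c_0/s$ when $N\to\infty$ and $s/N^2\to\infty$.

Let $s_*=\sqrt{c_0/\tau}$. Then $s_*/N^2\to\infty$, so the infimum in (7) over $s\ge s_*/3$ is $(2+o(1))\sqrt{c_0\tau}$. For smaller $s$, monotonicity gives $\Psi(s)\ge(3-o(1))\sqrt{c_0\tau}$. ∎

## Appendix C. Proof of Lemma 2.3

(a) Termwise comparison of the series gives
$$\eta\le m*W,\qquad|\eta'|\le m(0)\eta+|m'|*W .$$
These yield the bounds on $\eta$ and $\eta'$. The bound on $F_\alpha(\tau)$ follows from $e^{\alpha(\tau-r)}\le e^{s(\tau-r)}$ for $r\le\tau$.

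(b) If $\alpha>0$, the eigenvalue $\lambda_0=\alpha$ gives a factorization $W=(\delta_0+2\alpha e^{\alpha t})*W_1$ with $W_1\ge0$. Hence
$$F_0=(2e^{\alpha t}-1)*W_1,\qquad F_\alpha=\big((1+2\alpha t)e^{\alpha t}\big)*W_1 .$$
It follows that
$$
F_\alpha\le2MF_0\quad\text{on }[0,\tau].\tag{25}
$$
This also holds when $\alpha=0$. Since $m\le3N^3e^{\alpha t}$, part (a) gives the bound on $F_0'=\eta$.

For the lower bound on $F_0(\tau)$ we use Cramér's exponential tilting. If $m=0$, then $\Phi_\ell=0$ and $F_0=1$, and Lemma 2.2(b) suffices. Otherwise, put $\psi(\sigma)=\hat m(\alpha+\sigma)$. This function is holomorphic with positive real part for $\operatorname{Re}\sigma>0$. Carathéodory's coefficient inequality, applied on the disc with centre $\sigma>0$ and radius $\sigma$, gives
$$\psi''(\sigma)\le4\psi(\sigma)/\sigma^2 .$$

Let $r_0=4\sqrt{\psi(\sigma)}/\sigma$. The continuous function $-\psi'(\sigma)+r_0$ tends to infinity at zero and to zero at infinity. Choose $\sigma$ so that it equals $\tau$. The probability measure
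$$e^{-(\alpha+\sigma)r-\psi(\sigma)}\,W(dr)$$
then has mean $\tau-r_0$ and variance at most $r_0^2/4$. By Chebyshev's inequality, it gives mass at least $3/4$ to $[\tau-2r_0,\tau]$. Therefore
$$F_\alpha(\tau)\ge\tfrac34\exp\big((\alpha+\sigma)\tau+\psi(\sigma)-8\sqrt{\psi(\sigma)}\big)\ge\tfrac34\exp\big((1-\delta)\Phi_\ell-16/\delta\big).$$
Since $\delta$ is arbitrary, (25) and Lemma 2.2(b) complete the proof. ∎
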